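# Linear Threshold Policies for Monotone Multiple Stopping POMDPs: A Sharp Uniform Guarantee of One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker observes a Markov chain in noise and may stop at most $L$ times, collecting a nonnegative discounted reward at each stop. The optimal switching curves are commonly replaced by hyperplanes. This paper determines the worst-case cost of that replacement for policies that must perform well from every belief and with any number of stops remaining. Call the model monotone if its transition and observation matrices are totally positive of order 2 and the one-step cost of delaying a stop is monotone in the state.

i) In every monotone model, a nested family of parallel hyperplanes earns at least half of the optimal reward, for any number of states and stops and any discount factor below one.

ii) No fixed number of linear pieces improves this constant. For every $k$ and $\varepsilon>0$ there is a monotone model in which each stationary policy described by $k$ hyperplanes earns at most a fraction $1/2+\varepsilon$ of the optimum from some belief with one stop remaining.

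iii) Without the condition on the cost of delay, the best guarantee for one hyperplane, one stop, $S$ states and positive rewards is exactly $1/(S-1)$. It is the same with or without total positivity and ordered rewards.

## 1 Introduction

In a multiple stopping problem, a decision maker selects up to $L$ time instants online so as to maximize a cumulative reward. When the reward depends on a hidden Markov chain, the problem is a partially observed Markov decision process (POMDP). Its optimal policy is a family of $L$ stopping sets in the simplex of posterior distributions.

Krishnamurthy, Aprem and Bhatt [1] gave three conditions, (A1)–(A3) below, under which these sets are nested and bounded by threshold curves. They approximate each curve by a hyperplane, tune the hyperplanes by stochastic gradient ascent, and use the result to schedule advertisements in live video. Their examples show losses of 9% and 12% against numerically computed benchmarks, and they suggest piecewise linear curves as a refinement.

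The approximation has the same shape properties as the optimal policy, but this does not bound the reward it loses. We address three questions. Does the structure guarantee a fixed fraction of the optimum in every dimension? Do more linear pieces raise that fraction? Which assumption is responsible for it?

### Main results and Organization

Section 2 formulates the problem and Section 3 states the theorems. Rewards are nonnegative and the discount factor is below one throughout.

*1. Linear thresholds earn half.* Under (A1)–(A3), it suffices to compare the posterior mean reward with a number that depends only on the stops remaining. Theorem 1 shows that such a policy earns at least half of the optimum from every belief.

*2. A bounded number of pieces guarantees no more.* Theorem 2 shows that $1/2$ is the best guarantee, uniform over beliefs and stops remaining, for any fixed number of hyperplanes combined in any way. The same holds for policies represented by a fixed number of $\alpha$-vectors. To guarantee more than half under (A1)–(A3), the number of pieces must grow with the model.

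*3. Total positivity alone gives no dimension-free guarantee.* Theorem 3 treats one stop and positive rewards. If (A3) is weakened to monotonicity of the reward vector, the best uniform guarantee for a hyperplane is $1/(S-1)$. This is also its value for arbitrary transition and observation matrices.

Section 4 gives a finite simulation-based search that attains the guarantee of Theorem 1 at a given initial belief, up to an additive error. Section 5 contains two examples. Proofs are in the appendices.

### Context and Related Literature

Likelihood ratio monotonicity for POMDPs goes back to Lovejoy [2]. Nakai [3] studied marginal values and nested stopping sets for partially observed multiple stopping. The recursion for the marginal values originates in the sequential assignment problem [4]. Linear threshold approximations were developed in [5], [6, Ch. 12] and [1], and parallel hyperplanes have recently been used in sensor scheduling [7]. We know of no earlier approximation ratio for them under (A1)–(A3).

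The two monotonicity properties behind Theorem 1 are essentially those of [3] and [1]. We reprove them in the form needed here. The new step is to combine them into a charging argument, in the spirit of Samuel-Cahn's threshold proof of the prophet inequality [8]. That inequality compares a threshold with an offline benchmark for independent rewards. Here the rewards are dependent and the benchmark is the optimal online policy.

Guan and Mišić [9] study the learning of linear stopping rules from samples, with guarantees relative to the linear class. Approximation schemes based on nested simulation are available for single stopping [10, 11] and for multiple stopping [12]. These schemes simulate the future before each decision, so they do not measure what a fixed partition of the belief space can achieve.

The main technical contribution is the construction for Theorem 2. Total positivity forces all posteriors obtained from one belief in one step to form a chain. We show that two consecutive rare observations escape this restriction. They can produce, approximately, any prescribed finite family of posteriors, while all other observation sequences remain almost worthless.

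## 2 Multiple stopping and Stochastic dynamic programming

### 2.1 POMDP Formulation

The chain $X_t$ takes values in $\{1,\dots,S\}$ and has transition matrix $P$. At each time $t\ge1$ the decision maker sees $Y_t$, which lies in a finite or countable set $\mathcal Y\subset\mathbb R$. In state $i$ the observation $y$ has probability $B(i,y)$, independently of the past.

At each time $t\ge0$ the decision maker either stops or continues, and at most $L$ stops are allowed. A stop at time $t$ pays $\rho^t r(X_t)$, where $0<\rho<1$, $r\ge0$ and $r\ne0$. Continuing pays nothing. Actions do not affect the chain.

### 2.2 Belief State and Dynamic Programming

Let $\Pi$ be the simplex of probability vectors, with vertices $e_1,\dots,e_S$. The belief evolves as $\pi_{t+1}=T(\pi_t,Y_{t+1})$, where
$$
T(\pi,y)=\frac{B_yP'\pi}{\sigma(\pi,y)},\qquad \sigma(\pi,y)=\mathbf 1'B_yP'\pi,\qquad B_y=\operatorname{diag}\big(B(1,y),\dots,B(S,y)\big).
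$$
For bounded $f$ put
$$
\mathcal Kf(\pi)=\rho\sum_y f(T(\pi,y))\,\sigma(\pi,y),\qquad R(\pi)=r'\pi .
$$
The optimal values with $l$ stops remaining are the unique bounded solutions of
$$
V_0=0,\qquad V_l=\max\{R+\mathcal KV_{l-1},\ \mathcal KV_l\}. \tag{1}
$$
Define $W_l=V_l-V_{l-1}$ and $D_l=\mathcal KW_l$. Stopping is optimal when $R\ge D_l$, and continuing is optimal when $R\le D_l$.

## 3 Performance of threshold policies: Sharp bounds

### 3.1 Definitions

A *stationary policy* $\mu$ is a list of sets $S^1_\mu,\dots,S^L_\mu\subset\Pi$. With $l$ stops remaining, it stops exactly when the belief lies in $S_\mu^l$. Write $J_\mu(\pi,l)$ for its expected reward. Its *uniform guarantee* is
$$
\gamma(\mu)=\inf\left\{\frac{J_\mu(\pi,l)}{V_l(\pi)}:\ \pi\in\Pi,\ 1\le l\le L,\ V_l(\pi)>0\right\}.
$$
An optimal policy obtained from (1) has $\gamma=1$.

A *linear threshold policy* has $S^l_\mu=\{\pi:a_l'\pi\ge0\}$ for vectors $a_l\in\mathbb R^S$. Since $\mathbf 1'\pi=1$, this includes affine thresholds.

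A stationary policy has *order $k$* if each $S_\mu^l$ is a union of at most $k$ pieces of the form
$$
\{\pi\in\Pi: M\pi\in\mathcal C\},\qquad M\in\mathbb R^{k\times S},\quad \mathcal C\subset\mathbb R^k\text{ convex}. \tag{2}
$$
Different pieces may use different $M$ and $\mathcal C$. The definition covers the usual approximations:

- A linear threshold policy has order 1.
- Any Boolean combination of $h$ linear tests has order $2^h$.
- A policy that takes the action attached to the largest of $k$ linear functions, with ties broken by index, has order $k$. This is the $\alpha$-vector form produced by solvers such as SARSOP [13].

### 3.2 Assumptions

A nonnegative matrix is totally positive of order 2 (TP2) if all its $2\times2$ minors are nonnegative. The words increasing and decreasing are used in the weak sense. The assumptions of [1] are as follows.

- **(A1)** $P$ is TP2.
- **(A2)** $B$ is TP2.
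- **(A3)** The entries of $\bar r=(I-\rho P)r$ are decreasing.

The number $\bar r(i)$ is the cost of postponing a stop by one step in state $i$. Together, (A1) and (A3) imply $r(1)\ge\dots\ge r(S)$.

### 3.3 Main Result 1: Linear thresholds earn half

For $\theta=(\theta_1,\dots,\theta_L)$, let $\mu_\theta$ be the policy with stopping sets $\{\pi:r'\pi\ge\theta_l\}$. Define
$$
\theta_l^*=D_l(e_S).
$$
This is the value of keeping the $l$-th stop when the chain is known to be in its worst state.

**Theorem 1.** *Assume (A1)–(A3). Then $r(1)\ge\theta_1^*\ge\dots\ge\theta_L^*\ge0$. If $\theta_j\le\theta_j^*$ for all $j$, then for every $\pi\in\Pi$ and $l\le L$,*
$$
V_l(\pi)\le\Big(2-\frac{r(S)}{r(1)}\Big)J_{\mu_\theta}(\pi,l)+\sum_{j=1}^l(\theta_j^*-\theta_j). \tag{3}
$$
*In particular, $\gamma(\mu_{\theta^*})\ge 1/2$.*

The proof is in Appendix B.

*Discussion:* The policy $\mu_{\theta^*}$ continues only where continuing is optimal. It may stop too early, but each such error costs no more than the reward collected at that stop.

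Its stopping sets are nested and have parallel boundaries. If $r(1)>r(2)$, they can be written as
$$
\sum_{i=2}^S\frac{r(1)-r(i)}{r(1)-r(2)}\,\pi(i)\le\frac{r(1)-\theta_l^*}{r(1)-r(2)} .
$$
These coefficients satisfy the constraints in Theorems 3 and 4 of [1]. Hence the best policy in the constrained class of [1] also earns at least half of the optimum.

### 3.4 Main Result 2: No fixed number of pieces guarantees more

**Theorem 2.** *For every integer $k\ge1$ and every $\varepsilon>0$, there is a model with finitely many observations that satisfies (A1)–(A3) and has the following property. For every stationary policy $\mu$ of order $k$ there is a belief $\pi$ with $V_1(\pi)>0$ and*
$$
J_\mu(\pi,1)\le\big(\tfrac12+\varepsilon\big)V_1(\pi).
$$
*Consequently, for all $k\ge1$ and $L\ge1$,*
$$
\inf_{\text{models satisfying (A1)–(A3)}}\ \ \sup_{\mu\text{ of order }k}\gamma(\mu)=\frac12 .
$$

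The proof is in Appendix C.

*Discussion:* In the model, the chain drifts down toward its worst state, and arrival there is observed. An opportunity is a belief with two components. One is likely and worthless. The other is unlikely and carries an expected reward of about 1, which decays over time.

From the worst state, opportunities occasionally arise on many different time scales. In each of them the two components last equally long. A policy must accept many of these opportunities, or it earns almost nothing from the worst state.

A policy of bounded order that accepts many of them must also accept a mismatched belief, in which the worthless component reaches the worst state long before the reward decays. At that belief it is better to wait. If the worst state is then observed, the stop is kept for a later opportunity, and otherwise it is used. Waiting earns about twice as much as stopping, or more.

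The number of states in the construction is doubly exponential in $k$, and the discount factor is close to one. The belief in Theorem 2 depends on the policy.

### 3.5 Main Result 3: The guarantee without (A3)

**Theorem 3.** *Let $L=1$ and $S\ge2$, and let all entries of $r$ be positive.*

*A. For arbitrary $P$ and $B$, the supremum of $\gamma(\mu)$ over linear threshold policies is at least $1/(S-1)$.*

*B. For every $\varepsilon>0$ there is a model with $S$ states that satisfies (A1) and (A2), has decreasing $r$, and in which every linear threshold policy has $\gamma(\mu)\le 1/(S-1)+\varepsilon$.*

The proof is in Appendix D.

*Summary:* Under (A1)–(A3), one hyperplane per stop already attains the best dimension-free uniform guarantee of any fixed order. Total positivity with ordered rewards is not enough: for a single stop, its worst case equals that of an unstructured model.

## 4 Simulation-based search for the thresholds

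The numbers $\theta_l^*$ involve the optimal value function, but they need not be computed. For an integer $m\ge2$, let $\Theta_m$ be the set of decreasing sequences of length $L$ with entries in $\{0,r(1)/m,\dots,r(1)\}$. It has $\binom{L+m}{m}\le(L+1)^m$ elements.

**Algorithm 1.** The inputs are an initial belief $\pi_0$, an integer $m\ge 2$ and a failure probability $p$.

1. For each $\theta\in\Theta_m$, simulate $\mu_\theta$ from $\pi_0$ in $\lceil m^2\ln(2|\Theta_m|/p)\rceil$ independent runs of $\lceil(\ln m)/(1-\rho)\rceil$ steps.
2. Return the sequence $\hat\theta$ with the largest average reward.

**Proposition 1.** *Assume (A1)–(A3). With probability at least $1-p$,*
$$
J_{\mu_{\hat\theta}}(\pi_0,L)\ge\tfrac12V_L(\pi_0)-\frac{4Lr(1)}{m}.
$$

The proof is in Appendix B.

*Discussion:* For fixed $m$, the number of simulated steps is polynomial in $L$ and $1/(1-\rho)$ and does not depend on $S$. The bound is relative to the true optimum. The gradient method of [1], by comparison, is guaranteed to reach a local optimum within the linear class.

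## 5 Examples

**Example 1.** The four-state model fitted to Periscope data in [1] satisfies (A1)–(A3) with $r=(4,3,2,1)'$. By (3), $\gamma(\mu_{\theta^*})\ge4/7$ for every number of advertisements and every $\rho<1$.

**Example 2.** For the family $\mu_\theta$, the factor $1/2$ cannot be improved even if $\theta$ is tuned to the initial belief. Take $S=3$, $L=1$, $B=I$ and $r=(K,1,0)'$ with $K>1$. Let states 1 and 2 be absorbing, and let state 3 move to state 2. Then $\bar r=((1-\rho)K,\,1-\rho,\,-\rho)'$, and (A1)–(A3) hold.

Start from $\pi_0=(1/K,\,0,\,1-1/K)'$. A threshold $\theta\le1$ stops at once and earns 1. A threshold $\theta>1$ never stops in state 2 and earns at most $\rho$. Stopping at time 1 earns $\rho(2-1/K)$, which can be made arbitrarily close to 2.

## 6 Conclusion

We obtained three results for discounted problems with nonnegative rewards.

(i) Under (A1)–(A3), nested parallel hyperplanes earn at least half of the optimal reward (Theorem 1).

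(ii) No fixed order improves this constant uniformly over beliefs and stops remaining (Theorem 2).

(iii) Without (A3), the sharp constant for one hyperplane, one stop and positive rewards is $1/(S-1)$ (Theorem 3).

Two questions are not settled here. The first is whether general hyperplanes tuned to a single initial belief always earn a fixed fraction larger than $1/2$. The second is how fast the order must grow with $S$ to exceed $1/2$ uniformly.

## Appendix A Preliminaries and Definitions

### A.1 Likelihood ratio order

Write $\pi\ge_r\tilde\pi$ if $\pi(i)\tilde\pi(j)\ge\pi(j)\tilde\pi(i)$ for all $i<j$. Every belief satisfies $\pi\ge_r e_S$. Monotonicity of functions on $\Pi$ refers to this order.

We use two standard facts [2, 6]. First, multiplication by the transpose of a TP2 stochastic matrix preserves $\ge_r$. Second, if $\pi\ge_r\tilde\pi$, then samples $I\sim\pi$ and $\tilde I\sim\tilde\pi$ can be coupled so that $I\le\tilde I$.

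**Lemma 1** (Lovejoy [2]). *Under (A1) and (A2), $\mathcal K$ maps bounded increasing functions to increasing functions, and likewise for decreasing functions.*

*Proof.* Let $\pi\ge_r\tilde\pi$. Then $P'\pi\ge_rP'\tilde\pi$ and $\sigma(\pi,\cdot)\ge_r\sigma(\tilde\pi,\cdot)$. Couple the next observations so that $Y\le\tilde Y$. For $i<j$, (A2) gives $B(i,Y)B(j,\tilde Y)\ge B(j,Y)B(i,\tilde Y)$. Multiplying by the corresponding inequality for $P'\pi\ge_rP'\tilde\pi$ gives $T(\pi,Y)\ge_rT(\tilde\pi,\tilde Y)$. Apply the function and take expectations. ∎

### A.2 Marginal values

**Lemma 2.** *Under (A1)–(A3), $0\le W_{l+1}\le W_l\le r(1)$ for all $l\ge1$, and*
$$
\theta_l^*\le D_l(\pi)\le r'\pi+\theta_l^*-r(S)\qquad\text{for all }\pi\in\Pi. \tag{4}
$$

*Proof.* Define $U_l$ successively as the unique bounded solution of
$$
U_l=\max\{\mathcal KU_l,\ \min(R,\mathcal KU_{l-1})\}, \tag{5}
$$
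with the convention $\mathcal KU_0=+\infty$. The right side is an order-preserving contraction in $U_l$. The term $\min(R,\mathcal KU_{l-1})$ equals $R$ for $l=1$ and is at most $R$ for $l=2$. Induction therefore gives $U_{l+1}\le U_l$. With this inequality, (5) becomes
$$
U_l=\mathcal KU_l+(R-\mathcal KU_l)^+-(R-\mathcal KU_{l-1})^+ .
$$
Summing shows that $U_1+\dots+U_l$ solves (1), so $U_l=W_l$. Iterating $W_l\ge\mathcal KW_l$ gives $W_l\ge0$.

Put $\bar R(\pi)=\bar r'\pi$. It is increasing by (A3), and $\mathcal KR=R-\bar R$. Thus $R=\sum_{t\ge0}\mathcal K^t\bar R$ is increasing by Lemma 1. In particular $r(1)$ is the largest reward, and $W_1=V_1\le r(1)$.

Solve (5) by iteration from zero. Lemma 1 and induction on $l$ show that $W_l$ is increasing. Hence $D_l$ is increasing.

Next, $G_l=W_l-R$ satisfies
$$
G_l=\max\{\mathcal KG_l-\bar R,\ \min(0,\mathcal KG_{l-1}-\bar R)\},
$$
where the minimum is 0 for $l=1$. The same argument shows that $G_l$ is decreasing. Hence $D_l-R=\mathcal KG_l-\bar R$ is decreasing. Comparing $\pi$ with $e_S$ in these two statements gives (4). ∎

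## Appendix B Proofs of Theorem 1 and Proposition 1

### B.1 Proof of Theorem 1

The ordering of the $\theta_l^*$ follows from Lemma 2.

Define the loss of an action at $(\pi,j)$ as $V_j(\pi)$ minus that action's term in (1). Telescoping (1) along a trajectory shows that $V_l(\pi)-J_\mu(\pi,l)$ is the expected discounted sum of the losses incurred by $\mu$.

If $\mu_\theta$ continues at $(\pi,j)$, then $r'\pi<\theta_j\le\theta_j^*\le D_j(\pi)$, so the loss is zero.

If it stops, then $r'\pi\ge\max\{\theta_j,r(S)\}$. By (4), the loss is
$$
(D_j(\pi)-r'\pi)^+\le(\theta_j^*-r(S))^+\le r'\pi-r(S)+(\theta_j^*-\theta_j).
$$
Since $r'\pi\le r(1)$ and $r(S)\ge0$, we have $r'\pi-r(S)\le(1-r(S)/r(1))\,r'\pi$. Each index $j\le l$ is used at most once, and the discounted terms $r'\pi$ at the stops have expected sum $J_{\mu_\theta}(\pi,l)$. This proves (3). ∎

### B.2 Proof of Proposition 1

Put $\Delta=Lr(1)/m$. Rounding $\theta^*$ down gives an element of $\Theta_m$ whose reward is at least $(V_L(\pi_0)-\Delta)/2$, by (3). Truncating the runs lowers each expected reward by at most $\Delta$.

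The reward of a run lies in $[0,Lr(1)]$. By Hoeffding's inequality and a union bound, with probability at least $1-p$ all the averages are within $\Delta$ of their expectations. The selected policy is then within $3\Delta$ of the best one in $\Theta_m$. ∎

## Appendix C Proof of Theorem 2

In this appendix $L=1$ and $V=V_1$. States are labelled by *levels* $x=0,\dots,N$, where level $x$ is state $N+1-x$. Level 0 is thus the worst state. Observations are also listed in reverse order. Reversing both rows and columns preserves TP2, and (A3) now asks that $\bar r$ increase with the level. We write $u_x$ for the point mass at level $x$, and $\psi(x)$ for the reward there.

### C.1 Producing prescribed beliefs

Fix the following data:

- integers $N\ge2$ and $m\ge1$, and a number $\eta>0$;
- a reward $\psi$ with $\psi(0)=0$ whose increments are positive and strictly increasing;
- probability vectors $a_1,\dots,a_m$, each with support exactly $\{1,\dots,N-1\}$.

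Put $a_{\omega,t}(0)=0$ and $a_{\omega,t}(x)=a_\omega(x+t)$ for $x\ge1$, where $a_\omega$ is zero outside its support. This is the part of $a_\omega$ still above level 0 after $t$ downward steps.

**Lemma 3.** *For all small $\delta>0$ there is a model with reward $\psi$ and finitely many observations that satisfies (A1)–(A3). As $\delta\to0$, these models have the following properties.*

*(i) $\rho\to1$, and $P$ tends to the deterministic descent $x\mapsto(x-1)^+$. Each observation reveals whether the level is 0.*

*(ii) $\displaystyle V(u_0)\ge\frac1{(1+\eta)m}\sum_{\omega}\psi'a_\omega-o(1)$.*

*(iii) There are beliefs $A_{\omega,t}\to a_{\omega,t}/\mathbf 1'a_{\omega,t}$, for $0\le t\le N-2$, such that every stationary policy $\mu$ satisfies*
$$
J_\mu(u_0,1)\le\psi(1)+\frac1{\eta m}\sum_\omega\psi'a_{\omega,t(\omega)}+o(1).
$$
*Here $t(\omega)$ is the first $t$ with $A_{\omega,t}\in S_\mu^1$, and the summand is zero if there is none. The error term is uniform in $\mu$.*

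*Proof.* **The model.** Put $H=10m(N+1)$, $\kappa=\delta^H$ and $\rho=1-\eta m\kappa$. Let
$$
P(x,z)=Z_x^{-1}\,\delta^{\,z-(x-1)^+}\,\mathbb 1\{z\ge x-1\},\qquad 0\le x,z\le N,
$$
where the normalizing constants $Z_x\ge1$ tend to 1.

Level 0 always emits the symbol $\bot$. The other levels emit either a quiet symbol $\circ$ or a rare symbol $y\in\{\pm1,\dots,\pm m\}$. Give each rare symbol the *slope*
$$
s_y=\frac12+\frac y{8m}\in\Big[\frac38,\frac58\Big],
$$
and put $s_\circ=0$. For $x\ge1$ and $1\le\omega\le m$, set
$$
B(x,+\omega)=g_\omega(x)\,\delta^{\,s_{+\omega}(H-x)},\qquad B(x,-\omega)=\delta^{\,s_{-\omega}(H-x-1)},
$$
where $g_\omega(1)=1$ and $g_\omega(x)=a_\omega(x-1)>0$ for $x\ge2$. The symbol $\circ$ takes the remaining probability, which tends to 1. Property (i) is immediate.

**The assumptions.** The matrix $\mathbb 1\{z\ge x-1\}$ is TP2, and $P$ is obtained from it by positive row and column scalings. This gives (A1).

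Order the observations as $\bot$, then $\circ$, then the rare symbols by increasing slope. For small $\delta$, on levels $x\ge1$, each rare column is increasing, and so is the ratio of each rare column to any earlier rare column. The column $\circ$ is therefore decreasing on these levels. Hence all minors that avoid level 0 and $\bot$ are nonnegative. The remaining minors are nonnegative because $\bot$ is emitted exactly at level 0. This gives (A2).

Finally, $\bar r(x)\to\psi(x)-\psi((x-1)^+)$, which is strictly increasing in $x$. So (A3) holds for small $\delta$.

**Excursions.** Start at level 0 and let $\tau\ge1$ be the first time the level is again 0. A *word* $w=(y_1,\dots,y_\nu)$ is a string of observations without $\bot$. Let $p(w)$ be the probability that the observations begin with $w$, and let $\pi_w$ be the resulting belief. At any time, the belief is $\pi_w$ for the word observed since the last visit to level 0. The empty word gives $u_0$.

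A path $x_1,\dots,x_\nu\in\{1,\dots,N\}$ is possible exactly when $z_j=x_j+j-1$ is increasing in $j$. Its probability is at most $\delta^{z_\nu}\le\delta^\nu$. Therefore $\mathbb P(\tau>\nu)\le(N\delta)^\nu$. It follows that $\mathbb E\tau\to1$, and that the sum of $p(w)$ over all words longer than $H$ is $o(\kappa)$.

Only finitely many words and paths remain. The joint probability of such a word and a possible path is a positive constant times $(1+o(1))\,\delta^{E}$, where
$$
E=x_\nu+\nu-1+\sum_js_{y_j}(H-x_j)-\sum_{j:\,y_j<0}s_{y_j}. \tag{6}
$$
We classify nonempty words by their total slope $\Sigma=\sum_js_{y_j}$, which is a multiple of $1/(8m)$.

*Case $\Sigma<1$.* Suppose that a path ends at $x_\nu\ge2$. The path $\tilde x_j=\max(x_j-1,1)$ is also possible. By (6), its exponent is smaller by at least $1-\Sigma$. Hence $\pi_w\to u_1$, and $\psi'\pi_w=\psi(1)+o(1)$.

*Case $\Sigma>1$.* Here $E\ge(1+\frac1{8m})(H-N-1)>H$. Hence $p(w)=o(\kappa)$.

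*Case $\Sigma=1$.* The word contains exactly two rare symbols, and they are $+\omega$ and $-\omega$ for some $\omega$. Formula (6) becomes
$$
E=H+\sum_js_{y_j}(z_\nu-z_j)+\Big[\sum_js_{y_j}(j-1)-s_{-\omega}\Big].
$$
The first sum is nonnegative. Since $s_{+\omega}>s_{-\omega}$, the bracket is also nonnegative, and it vanishes only if $y_1=+\omega$ and $y_2=-\omega$. Thus $p(w)=o(\kappa)$ unless
$$
w=w_{\omega,t}:=(+\omega,-\omega,\underbrace{\circ,\dots,\circ}_{t}).
$$
For this word, $E=H$ exactly when $z_\nu=z_1$, that is, when the path descends at every step after the first. Such a path ends at $x$ when $x_1=x+t+1$, and its constant is $g_\omega(x+t+1)=a_\omega(x+t)$. Consequently
$$
p(w_{\omega,t})\,\pi_{w_{\omega,t}}=\kappa\,\big(a_{\omega,t}+o(1)\big). \tag{7}
$$
Set $A_{\omega,t}=\pi_{w_{\omega,t}}$ for $t\le N-2$. For larger $t$, (7) gives $p(w_{\omega,t})=o(\kappa)$.

**Proof of (iii).** Only one stop is available. Stops on the empty word, or on words of length at most $H$ with $\Sigma<1$, therefore contribute at most $\psi(1)+o(1)$ in total.

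Consider an excursion starting at a given time. Among the words $w_{\omega,t}$ with $t\le N-2$, the policy can stop only at $t=t(\omega)$. All other words not yet counted have total probability $o(\kappa)$. By (7), the expected reward from these two groups is at most
$$
\kappa\sum_\omega\psi'a_{\omega,t(\omega)}+o(\kappa).
$$
Summing over starting times with discounting multiplies this by at most $1/(1-\rho)=1/(\eta m\kappa)$.

**Proof of (ii).** Stop the first time an excursion begins with one of the words $w_{\omega,0}$, and let $U$ be the value of this rule. Let $F$ be the event that the first excursion begins in this way. By (7), $\mathbb P(F)=(1+o(1))m\kappa$, and
$$
U=\kappa\Big(\sum_\omega\psi'a_\omega+o(1)\Big)+\mathbb E[\rho^\tau;F^c]\,U .
$$
Moreover,
$$
\mathbb E[\rho^\tau;F^c]\ge1-\mathbb P(F)-(1-\rho)\mathbb E\tau=1-(1+\eta+o(1))\,m\kappa .
$$
Solving for $U$ gives (ii). ∎

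### C.2 A packing lemma

The next lemma is a standard volume estimate.

**Lemma 4.** *Let $v_1,\dots,v_q\in\mathbb R^d$ with $q>(1+2/\eta)^d$. There are indices $i<j$ and probability vectors $\lambda,\tilde\lambda$ such that*
$$
v_i+\eta\sum_\omega\lambda_\omega v_\omega=v_j+\eta\sum_\omega\tilde\lambda_\omega v_\omega .
$$

*Proof.* The claim is trivial if all the points coincide. Otherwise let $Q$ be their convex hull, and equip the span of $Q-Q$ with the norm whose unit ball is $Q-Q$. All the points lie within distance 1 of $v_1$. If all pairwise distances exceeded $\eta$, the balls of radius $\eta/2$ around them would be disjoint and contained in a ball of radius $1+\eta/2$. Comparing volumes would give $q\le(1+2/\eta)^d$. So $v_j-v_i\in\eta(Q-Q)$ for some $i<j$. ∎

### C.3 Completion of the proof

Choose $\eta\le1/10$ such that $1/\eta$ is an integer and
$$
\frac{1+\eta}{2(1-2\eta)}<\frac12+\varepsilon .
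$$
Put
$$
m=k\,\eta^{-2}(1+2/\eta)^{k+1},\qquad T_\omega=\eta^{-3\omega},\qquad n=T_m,\qquad N=2n+1 .
$$
For small $\zeta>0$, apply Lemma 3 with
$$
\psi(x)=(x-n)^++\zeta x^2,\qquad
a_\omega=(1-\zeta)\Big[\Big(1-\frac1{T_\omega}\Big)u_{T_\omega}+\frac1{T_\omega}u_{n+T_\omega}\Big]+\frac{\zeta}{2n}\sum_{x=1}^{2n}u_x .
$$
From now on, $o(1)$ refers to letting $\delta\to0$ and then $\zeta\to0$. These errors are uniform in the policy, because only finitely many pairs $(\omega,t)$ occur. We have
$$
\psi'a_{\omega,t}=(1-t/T_\omega)^++o(1),\qquad V(u_0)\ge\frac1{1+\eta}-o(1). \tag{8}
$$

Let $\mu$ have order $k$. Call $\omega$ *accepted* if $t(\omega)$ exists and $t(\omega)\le(1-\eta^2)T_\omega$.

**Case 1: at most $\eta^2m$ indices are accepted.** In the sum of Lemma 3(iii), each accepted index contributes at most $1+o(1)$ and each other index at most $\eta^2+o(1)$. Since $\psi(1)=\zeta$, we get $J_\mu(u_0,1)\le2\eta+o(1)$. By (8), the ratio at $u_0$ is at most $2\eta(1+\eta)+o(1)$, which is below $1/2$.

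**Case 2: more than $\eta^2m$ indices are accepted.** One piece $\{\pi:M\pi\in\mathcal C\}$ of $S^1_\mu$ then contains $A_\omega:=A_{\omega,t(\omega)}$ for more than $(1+2/\eta)^{k+1}$ accepted indices. All sums below run over these indices.

Put $d_\omega=T_\omega-t(\omega)\in[\eta^2T_\omega,T_\omega]$. Split $A_\omega=b_\omega+h_\omega$ into its restrictions to the levels $x\le n$ and $x>n$. Then
$$
b_\omega=\Big(1-\frac1{T_\omega}\Big)u_{d_\omega}+o(1),\qquad h_\omega=\frac1{T_\omega}u_{n+d_\omega}+o(1). \tag{9}
$$

Apply Lemma 4 to the vectors $(Mh_\omega,\mathbf 1'h_\omega)\in\mathbb R^{k+1}$. With the resulting $i<j$, $\lambda$ and $\tilde\lambda$, define
$$
\pi^\dagger=\frac1{1+\eta}\Big[b_i+h_j+\eta\sum_\omega\big(\lambda_\omega b_\omega+\tilde\lambda_\omega h_\omega\big)\Big].
$$
This vector is nonnegative. It has exactly the same total mass and the same image under $M$ as
$$
\frac1{1+\eta}\Big[A_i+\eta\sum_\omega\lambda_\omega A_\omega\Big].
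$$
Hence $\pi^\dagger$ is a belief, and $M\pi^\dagger\in\mathcal C$ by convexity. So $\mu$ stops at $\pi^\dagger$. With $c=d_j/T_j\le1$, (9) gives
$$
(1+\eta)J_\mu(\pi^\dagger,1)\le c+\eta+o(1). \tag{10}
$$

Now consider the following rule from $\pi^\dagger$. Wait $d_i$ steps. If the level is then 0, proceed optimally from $u_0$, and otherwise stop. By Lemma 3(i), the chain descends throughout the wait with probability $1-o(1)$, and $\rho^{d_i}=1-o(1)$.

The component $b_i$ arrives at level 0. By (8) and (9), it earns at least $(1-\eta)/(1+\eta)-o(1)$.

The component $h_j$ arrives at level $n+d_j-d_i$. Since $d_i\le T_i\le\eta^3T_j\le\eta d_j$, it earns at least $(1-\eta)c-o(1)$.

The other components earn nonnegative amounts. Therefore
$$
(1+\eta)V(\pi^\dagger)\ge(1-2\eta)(1+c)-o(1). \tag{11}
$$
Dividing (10) by (11) and using $c\le1$,
$$
\frac{J_\mu(\pi^\dagger,1)}{V(\pi^\dagger)}\le\frac{c+\eta}{(1-2\eta)(1+c)}+o(1)\le\frac{1+\eta}{2(1-2\eta)}+o(1).
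$$

Fix $\zeta$ small and then $\delta$ small. In both cases the ratio is at most $1/2+\varepsilon$, for every $\mu$ of order $k$. This proves the first assertion. The second follows from it and Theorem 1, because $\gamma$ includes the case $l=1$ and a linear threshold policy has order $k$ for every $k\ge1$. ∎

## Appendix D Proof of Theorem 3

Again write $V=V_1$.

### D.1 Proof of part A

Relabel the states so that $r(1)$ is the largest reward. A fixed rule based on the observations has expected reward $\alpha'\pi$ for some $\alpha\ge0$, and $V$ is the supremum of these functions. So $V$ extends to the nonnegative orthant as a continuous, convex, positively homogeneous function that is increasing in each coordinate.

Fix $\Lambda>S-1$ and define
$$
\mathcal S=\{\pi\in\Pi:V(\pi)=r'\pi\},\qquad \mathcal B=\{\pi\in\Pi:V(\pi)\ge\Lambda\,r'\pi\}.
$$
Both sets are compact, and $\mathcal S$ is convex and contains $e_1$. Since $e_1\notin\mathcal B$ and $e_1$ is an extreme point of $\Pi$, we also have $e_1\notin\operatorname{conv}\mathcal B$.

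We claim that $\mathcal S$ and $\operatorname{conv}\mathcal B$ are disjoint. If not, move from a common point toward $e_1$, and let $A$ be the last point of the segment in $\operatorname{conv}\mathcal B$. Then $A\in\mathcal S$. Also, $A$ is a boundary point of $\operatorname{conv}\mathcal B$ in the affine hull of $\Pi$, so it lies in a supporting hyperplane of dimension $S-2$.

Carathéodory's theorem in that hyperplane gives a convex combination $A=\sum_{i=1}^{S-1}\lambda_i\pi_i$ with $\pi_i\in\mathcal B$. Since $\lambda_i\pi_i\le A$ coordinatewise, we have $\lambda_iV(\pi_i)\le V(A)=r'A$. Hence
$$
\Lambda\,r'A\le\sum_{i=1}^{S-1}\lambda_iV(\pi_i)\le(S-1)\,r'A ,
$$
which contradicts $r'A>0$.

By strict separation, some closed half-space contains $\mathcal S$ and misses $\mathcal B$. Let $\mu$ stop on that half-space, at time $\tau$. Before $\tau$ the belief is outside $\mathcal S$, where $V=\mathcal KV$. Therefore, with $\rho^\infty=0$,
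$$
V(\pi)=\mathbb E[\rho^\tau V(\pi_\tau)]\le\Lambda\,\mathbb E[\rho^\tau r'\pi_\tau]=\Lambda J_\mu(\pi,1).
$$
Let $\Lambda\downarrow S-1$. ∎

### D.2 Proof of part B

Use levels $0,\dots,n$ with $n=S-1$, as in Appendix C, and a single uninformative observation. For small $\delta>0$, let the chain move up one level with probability $\delta^2$ and down one level with probability $(1-\delta)^2$. It stays put otherwise, including when a move is blocked by an endpoint.

In a nonnegative tridiagonal matrix, the only $2\times2$ minors that can be negative are the contiguous principal ones. Here these are at least $4\delta^2(1-\delta)^2-\delta^2(1-\delta)^2>0$. So (A1) and (A2) hold. Take the reward $\psi(x)=\mathbb 1\{x=n\}+\zeta$ with $\zeta>0$. It is positive, and it is decreasing in the original labelling of the states.

Let $A$ be the stationary distribution. From $A$ the belief never changes, so a policy that continues at $A$ earns zero there and has $\gamma=0$.

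Suppose instead that the policy stops on $\{\pi:a'\pi\ge0\}$ with $a'A\ge0$. Write
$$
A=\sum_{x=0}^{n-1}q_x,\qquad q_x=A(x)\,u_x+\frac{A(n)}n\,u_n .
$$
Then $a'q_x\ge0$ for some $x$, and the policy stops at the belief $q_x/\mathbf 1'q_x$. Before normalization, its reward there is $\psi'q_x\le A(n)/n+\zeta$.

Stopping after $n-x$ steps instead gives, by reversibility,
$$
V(q_x)\ge\rho^nA(x)P^{n-x}(x,n)=\rho^nA(n)P^{n-x}(n,x)\ge\rho^n(1-\delta)^{2n}A(n).
$$
Thus every linear threshold policy satisfies
$$
\gamma(\mu)\le\frac{1/n+\zeta/A(n)}{\rho^n(1-\delta)^{2n}} .
$$
Choose $\rho$ near 1, then $\delta$ small, and then $\zeta$ small. ∎
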